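\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\St}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\Orb}{\mathcal O}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Only exponent one converges: limit cycles of projected\\ actor-critic algorithms on a small routing network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for which $\alpha\ge0$ a projected actor that weights the advantage of each action by the $\alpha$th power of its probability solves every discounted Markov decision process. The answer is $\alpha=1$ alone. For every other exponent we construct a four-state routing problem on which the actor, with an exact critic, has an exponentially stable limit cycle that earns an arbitrarily small fraction of the optimal value. The sampled algorithm converges to this cycle with positive probability. The case $\alpha=1/2$ refutes the convergence theorem of Prashanth, Prasad, Bhatnagar and Chandra.
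\end{abstract}

\section{Introduction}
Fix a Markov decision process (MDP) with finitely many states $s\in\St$ and actions $a\in\A(s)$, rewards $r(s,a)$, transition probabilities $p(s'|s,a)$ and discount factor $\beta\in(0,1)$. A randomized policy $\pi$ with transition matrix $P_\pi$ and reward vector $R_\pi$ has value and advantage
\begin{equation}
v^\pi=(I-\beta P_\pi)^{-1}R_\pi,\qquad g^\pi(s,a)=r(s,a)+\beta\sum_{s'}p(s'|s,a)v^\pi(s')-v^\pi(s).
\end{equation}
We write $v^*$ for the optimal value.

Prashanth, Prasad, Bhatnagar and Chandra \cite{PPBC} proposed an actor that moves $\pi(s,a)$ along $\sqrt{\pi(s,a)}\,g^\pi(s,a)$ and then projects onto a simplex. Their main theorem asserts almost sure convergence to an optimal policy. They also observe that their descent argument applies to $\pi(s,a)^\alpha g^\pi(s,a)$ for every $\alpha\ge1/2$, and that $\alpha=1$ gives Algorithm 2 of Konda and Borkar \cite{KB}. This raises the question of which exponents actually converge.

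We show that every $\alpha\ne1$ fails. The failure is an attracting periodic orbit on which all optimal actions keep positive probability. It is therefore different from the familiar trap in which a good action dies out, and small trap-avoiding perturbations do not remove it. The projection is what sustains the orbit. If it is replaced by renormalization, the mean dynamics converges for all $0<\alpha\le1$.

With a tabular policy and exact values, the standard actors converge to $v^*$. This is known for projected, softmax and natural policy gradient and for policy mirror descent \cite{AKLM,Xiao,Liu}, and for the update with $\alpha=1$ \cite{KB,Asad}. The closest negative result we know is that of Chen \cite{Chen}, who certifies by computer an attracting cycle for Monte Carlo optimistic policy iteration; see also \cite{OV}. That cycle comes from value estimates that are updated at unequal frequencies. Laroche and Tachet des Combes \cite{LT} give an actor that can decrease the value, and conjecture that it still converges. Li and Wei \cite{LW} show that the policies produced by mirror descent need not converge. In our example the critic is exact, all states are updated together, no parameters are shared, and the value itself oscillates forever.

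\section{The Actor-Critic Algorithm}
In each state, let $0\in\A(s)$ be a \emph{reference action}. The actor stores $x(s)=(\pi(s,a))_{a\ne0}$ in the simplex $\mathcal D=\{x\ge0,\ \sum_ax_a\le1\}$, and action $0$ receives the remaining probability. At step $n$, draw a next state $s'$ for each pair $(s,a)$ and an action $a_n(s)\sim\pi_n(s)$ for each $s$, independently. The updates are
\begin{equation}\label{eq:alg}
\begin{aligned}
&\textbf{TD error:}&& g_n(s,a)=r(s,a)+\beta v_n(s')-v_n(s),\\
&\textbf{Critic:}&& v_{n+1}(s)=v_n(s)+c(n)\,g_n(s,a_n(s)),\\
&\textbf{Actor:}&& x_{n+1}(s)=\Gamma\Big(x_n(s)+b(n)\big(\pi_n(s,a)^\alpha g_n(s,a)\big)_{a\ne0}\Big).
\end{aligned}
\end{equation}
Here $\Gamma$ is the Euclidean projection onto $\mathcal D$, and $0^0=1$. The step-sizes lie in $(0,1]$, have divergent sums and summable squares, and satisfy $b(n)=o(c(n))$.

To allow for trap avoidance, we call a run \emph{$\eta_n$-perturbed} if $a_n(s)$ is drawn from a law within $\eta_n$ of $\pi_n(s)$, and $x_{n+1}(s)$ is moved within $\mathcal D$ by at most $b(n)\eta_n$ after the update. The numbers $\eta_n\ge0$ are deterministic, and the perturbations may depend on the past in any way. This covers the mixing with the uniform policy used in \cite{PPBC}, when it is of this size.

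The mean dynamics of the actor is the projected ODE
\begin{equation}\label{eq:ode}
\dot x=\bar\Gamma(f(x)),\qquad f_{sa}(x)=\pi(s,a)^\alpha g^\pi(s,a)\quad(a\ne0),
\end{equation}
where $\bar\Gamma(f)=\lim_{h\downarrow0}(\Gamma(x+hf)-x)/h$. Thus $f(x)-\dot x$ lies in the outward normal cone at $x$. Wherever $f$ is Lipschitz, solutions exist, are unique, and are Lipschitz in the initial point over bounded times \cite{DN}.

\begin{remark}(\textbf{Conventions})
The paper \cite{PPBC} projects onto a set of the form $\mathcal D$ without saying what happens to the unused probability. We give it to a reference action, as in \cite{KB}. Our reference action drops a packet for zero reward, so the example also covers the reading of the ODE in which that probability is lost. Section \ref{sec:ext} treats projection onto the probability simplex.

One may also update only the sampled action, by multiplying the actor increment by $\one\{a=a_n(s)\}$. The mean dynamics is then \eqref{eq:ode} with exponent $\alpha+1$. Our proof of Theorem \ref{thm:sa} uses only the conditional means and the boundedness of the increments, so this variant fails for every $\alpha>0$.
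\end{remark}

Differentiating the Bellman equation along any path of policies gives
\begin{equation}\label{eq:improve}
\tfrac{d}{dt}v^\pi=(I-\beta P_\pi)^{-1}H,\qquad H(s)=\sum_{a\in\A(s)}\dot\pi(s,a)g^\pi(s,a).
\end{equation}
The positive half of our answer follows from this identity and is well known (cf.\ \cite{KB}).

\begin{proposition}\label{prop:one}
If $\alpha=1$ and the initial policy has full support, then $v^{\pi(t)}\to v^*$ under \eqref{eq:ode}.
\end{proposition}
\begin{proof}
Since $\sum_a\pi(s,a)g^\pi(s,a)=0$, the equation $\dot\pi=\pi g^\pi$ holds for the reference action too, and the projection is never active. Hence $H\ge0$, so $v^\pi$ and $g^\pi$ converge. A positive limiting advantage would force $\log\pi(s,a)\to\infty$. All limiting advantages are therefore nonpositive, which implies that the limiting value is at least $v^*$.
\end{proof}

For other exponents, $H(s)=\sum_{a\ne0}f_{sa}\,(g^\pi(s,a)-g^\pi(s,0))$ in the interior, and this can be negative. The descent argument of \cite{PPBC} moves a single coordinate, so it misses the second term. The convergence proof there invokes the Kushner--Clark lemma without showing that the ODE approaches its equilibria.

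\section{The Routing Network}
The Bellman equation weights actions by $\pi$, whereas the flow of probability into the reference action weights them by $\pi^\alpha$. When $\alpha\ne1$, one action can dominate the first sum while another dominates the second. We use this to make the three reference probabilities behave as a linear oscillator.

\paragraph{The oscillator}
For $\rho\in\R^3$ and small $u\in\R^3$, put
\[
T=\begin{pmatrix}1&0&1\\-1&1&0\\0&-1&0\end{pmatrix},\qquad J(\rho,u)=-\diag(\rho)\,T\,(I+\diag(u)T)^{-1}.
\]
At $\rho=(1,1,2)$, $u=0$, the eigenvalues are $\pm i$ and $-2$. By \eqref{eq:N} in the appendix, the real part of the complex pair has a nonzero derivative in $\rho_3$. So for small $\sigma\ge0$ there is $\rho=(1,1,\rho_3(\sigma))$, continuous in $\sigma$, such that with $u=\sigma\rho$ the matrix $J:=J(\rho,u)$ has eigenvalues $\pm i\Omega$. Let $\phi$ be the eigenvector for $i\Omega$ with $\phi_2=1$, and let $m_s=|\phi_s|$. Then
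\begin{equation}\label{eq:y0}
y^0(t)=m-\re(\phi e^{i\Omega t}),\qquad y^0_s(t)=m_s\big(1-\cos\Omega(t-t_s)\big),
\end{equation}
solves $\dot y=J(y-m)$. Call its period $\tau$. Coordinate $s$ touches zero once per period, at time $t_s$, with $t_2=0$. At $\sigma=0$,
\[
\Omega=1,\quad\phi=(1+i,\,1,\,-2i),\quad m=(\sqrt2,1,2),\quad(t_1,t_2,t_3)=(-\tau/8,\,0,\,\tau/4).
\]

\paragraph{The MDP}
Fix $\alpha\ne1$, a small $\sigma>0$ and $d_1,d_2,d_3>0$. For small $\kappa>0$ let $\varepsilon=\kappa^2$, and define $\bar x_1,\bar x_2>0$ by
\begin{equation}\label{eq:base}
\bar x_1+\bar x_2=1,\qquad(\bar x_1/\bar x_2)^{\alpha-1}=\sigma\kappa .
\end{equation}
This is the step that requires $\alpha\ne1$. As $\kappa\to0$ we have $\bar x_1\to1$ if $\alpha<1$ and $\bar x_1\to0$ if $\alpha>1$. In both cases $\alpha\bar x_1+\bar x_2\to\theta:=\min(\alpha,1)$.

There are three nodes $1,2,3$ and an absorbing exit $\partial$, which has a single action and zero reward. At each node, action $0$ moves to $\partial$ with zero reward. Action $a\in\{1,2\}$ tries a link. It succeeds with probability $\gamma_{sa}$, leaves the packet at $s$ otherwise, and has reward $r(s,a)=\gamma_{sa}R_{sa}$. We take
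\[
\gamma_{s1}=\varepsilon d_s\bar x_2,\qquad\gamma_{s2}=\varepsilon d_su_s\bar x_1,
\]
and the following links. All rewards lie in $[0,1]$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Node $s$}&\textbf{Link 1 leads to}&$R_{s1}$&\textbf{Link 2 leads to}&$R_{s2}$\\ \hline
$1$&$3$&$0$&$\partial$&$1-\varepsilon(m_1+m_3)$\\
$2$&$3$&$0$&$1$&$\varepsilon(m_1-m_2)$\\
$3$&$\partial$&$1$&$2$&$\varepsilon m_2$\\ \hline
\end{tabular}
\end{center}
Finally, with a small probability $\iota>0$ each transition is replaced by a jump to a uniformly chosen state. Every policy then gives an irreducible chain, as \cite{PPBC} assumes.

\paragraph{Coordinates}
Write $x_{sa}=\pi(s,a)$, and define $y\in\R^3_+$ and $z\in\R^3$ by
\[
x_{s0}=\varepsilon\gamma_{s1}x_{s1}\,y_s,\qquad x_{s1}=\bar x_1e^{-\kappa\bar x_2z_s}.
\]
Let $D=\diag(d)$. With products and exponentials of vectors taken entrywise, set
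\begin{gather*}
G(y)=m+(I+\diag(u)T)^{-1}(y-m),\qquad K_z=\frac{d}{dh}\Big|_{h=0}J(\rho e^{h\theta z},ue^{hz}),\\
F(y,z)=K_z(y-m)-G(y).
\end{gather*}

\begin{proposition}\label{prop:normal}
Let $\delta>0$. For each small $\kappa$ one can choose $\beta<1$ and $\iota>0$ so that $v^*(s)\ge2/\delta$ and action $0$ is not optimal at $s=1,2,3$, and so that, after a constant rescaling of time, \eqref{eq:ode} becomes
\begin{equation}\label{eq:normal}
\dot y=J(y-m)+\kappa F_\kappa(y,z)+\kappa\dot l,\qquad\dot z=\varepsilon^2D\big(\tfrac12\dot l-G_\kappa(y,z)\big).
\end{equation}
Here $y_s\ge0$, $\dot l_s\ge0$ and $y_s\dot l_s=0$. On compact sets, $F_\kappa\to F$ and $G_\kappa\to G$ in $C^1$ as $\kappa\to0$, and at the three nodes
\begin{equation}\label{eq:values}
v^\pi(s)=1+O(\varepsilon),\qquad g^\pi(s,0)=-1+O(\varepsilon),\qquad v^\pi(3)=1-\varepsilon\big(G_3(y)+o(1)\big).
\end{equation}
\end{proposition}
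\begin{proof}
First take $\beta=1$ and $\iota=0$. Every policy with all $x_{s1}>0$ reaches $\partial$, so its value is finite. Write $v^\pi(s)=1-\varepsilon w_s$ and $g^\pi(s,a)=\varepsilon\gamma_{sa}G^a_s$ for $a=1,2$. The table gives
\[
G^1=(w_1-w_3,\ w_2-w_3,\ w_3),\qquad G^2=T(G^1-m).
\]
Put $X_{sa}=x_{sa}/\bar x_a$. Since $g^\pi(s,0)=-v^\pi(s)$, the Bellman equation $\sum_ax_{sa}g^\pi(s,a)=0$ reads
\begin{equation}\label{eq:bellman}
G^1_s+u_s(X_{s2}/X_{s1})\,G^2_s=y_s(1-\varepsilon w_s).
\end{equation}

Let the new time be $\sigma\bar x_2^{\alpha-1}$ times the old one. By \eqref{eq:base}, the field at node $s$ is then
\[
f_{s1}=\varepsilon\gamma_{s1}x_{s1}\cdot\kappa X_{s1}^{\alpha-1}G^1_s,\qquad f_{s2}=\varepsilon\gamma_{s1}x_{s1}\cdot\rho_sX_{s2}^\alpha X_{s1}^{-1}G^2_s.
\]
While $x_{s1},x_{s2}>0$, the ODE is $\dot x_{sa}=f_{sa}-\nu_s$, with $\nu_s=\frac12(f_{s1}+f_{s2})^+\one\{x_{s0}=0\}$. Define $\dot l_s$ by $2\nu_s=\varepsilon\gamma_{s1}x_{s1}\kappa\dot l_s$. Using $\dot x_{s0}=-\dot x_{s1}-\dot x_{s2}$ and $y_s\dot l_s=0$, we obtain exactly
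\begin{align*}
\dot y_s&=-\rho_sX_{s2}^\alpha X_{s1}^{-1}G^2_s-\kappa(1+\varepsilon\gamma_{s1}y_s)X_{s1}^{\alpha-1}G^1_s+\kappa\dot l_s,\\
\dot z_s&=\varepsilon^2d_s\big(\tfrac12\dot l_s-X_{s1}^{\alpha-1}G^1_s\big).
\end{align*}

All expansions below hold in $C^1$ on compact sets. We have $X_{s1}=1-\kappa\bar x_2z_s+O(\kappa^2)$ and $X_{s2}=1+\kappa\bar x_1z_s+O(\kappa^2)$. Hence
\[
X_{s2}/X_{s1}=1+\kappa z_s+O(\kappa^2),\qquad X_{s2}^\alpha/X_{s1}=1+\kappa\theta z_s+o(\kappa).
\]
Since $w$ is a fixed linear function of $G^1$, equation \eqref{eq:bellman} gives
\[
G^1-m=\big(I+\diag(ue^{\kappa z})T\big)^{-1}(y-m)+O(\kappa^2).
\]
Substitution yields \eqref{eq:normal} and \eqref{eq:values}.

Now fix $\kappa$. On the compact set $|y|,|z|\le\kappa^{-1/2}$, the value $v^\pi$ is smooth in $(\pi,\beta)$ up to $\beta=1$. The policy that uses links $1,1,2$ at nodes $1,2,3$ circulates between nodes $2$ and $3$ and earns $\varepsilon m_2$ per circuit. So $v^*(s)\to\infty$ at each node as $\beta\uparrow1$. Choose $\beta$ close to $1$, and then $\iota$ close to $0$, so that $v^*(s)\ge2/\delta$, action $0$ is not optimal, and $F_\kappa$, $G_\kappa$ and $v^\pi/\varepsilon$ change by at most $\kappa$ in $C^1$ on that set.
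\end{proof}

\section{Non-Convergence Analysis}
\paragraph{Main result}
Together with Proposition \ref{prop:one}, the next theorem classifies the exponents.

\begin{theorem}\label{thm:ode}
Let $\alpha\ge0$, $\alpha\ne1$ and $\delta>0$. There is a discounted MDP with four states, at most three actions per state and rewards in $[0,1]$, irreducible under every policy, on which \eqref{eq:ode} has a periodic orbit $\Orb$ with the following properties.
\begin{enumerate}
\item[(i)] There are $C_0,c_0>0$ such that every solution starting near $\Orb$ satisfies
\[
\dist(x(t),\Orb)\le C_0e^{-c_0t}\dist(x(0),\Orb)\qquad(t\ge0).
\]
\item[(ii)] Along $\Orb$ the value is not constant, and $0<v^\pi(s)\le\delta v^*(s)$ at each of the three states that offer a choice.
\item[(iii)] Along $\Orb$ every non-reference action, and every optimal action, has probability bounded away from zero.
\end{enumerate}
\end{theorem}

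\begin{theorem}\label{thm:sa}
For this MDP and any neighbourhood $U$ of $\Orb$, there are a neighbourhood $U_0$ of $\Orb$ and $\eta>0$ with the following property. Start an $\eta_n$-perturbed run of \eqref{eq:alg} at index $n_0$, with $\pi_{n_0}\in U_0$, $0\le v_{n_0}\le1/(1-\beta)$ and $\sup_n\eta_n\le\eta$. Then, with probability tending to one as $n_0\to\infty$:
\begin{enumerate}
\item[(i)] the policies $\pi_n$ remain in $U$ forever and do not converge;
\item[(ii)] if $\eta_n\to0$, the set of limit points of $(v_n,\pi_n)$ is exactly $\{(v^\pi,\pi):\pi\in\Orb\}$.
\end{enumerate}
\end{theorem}

Shifting the index preserves the step-size conditions, so the case $\alpha=1/2$ contradicts the main theorem of \cite{PPBC}.

In \eqref{eq:normal}, the oscillator $y$ grazes each face $y_s=0$ once per period. The slow variable $z_s$ loses about $\varepsilon^2d_s\tau m_s$ per period and is replenished by the projection at the graze. In turn, $z$ tunes the oscillator. We show in three steps that this feedback has a stable balance. The lemmas and Theorem \ref{thm:sa} are proved in the appendix.

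\paragraph{Step 1: The kicked linear system}
Let $t_0=-\tau/4$ and $\Sigma=\{\xi\in\R^3:\xi_2=0\}$. For $(\xi,z)\in\Sigma\times\R^3$, solve
\begin{equation}\label{eq:kick}
\dot{\bar\xi}=J\bar\xi+F(y^0(t),z),\qquad\bar\xi(t_0)=\xi,
\end{equation}
on $[t_0,t_0+\tau]$, resetting coordinate $s$ to zero at time $t_s$. Call $\ell_s=-\bar\xi_s(t_s-)$ the $s$th \emph{kick}. Project $\bar\xi(t_0+\tau)$ onto $\Sigma$ along $\dot y^0(t_0)$. The result and the kicks are affine in the data, and we write them as
\[
A\xi+Bz+\xi^0\qquad\text{and}\qquad\ell(\xi,z)=L\xi+L'z+\ell^0.
\]
None of these objects depends on $d$ or $\kappa$.

\begin{lemma}\label{lem:fast}
For all small $\sigma\ge0$, the spectral radius of $A$ is less than $1/2$.
\end{lemma}

\paragraph{Step 2: The slow variables}
For frozen $z$, the fixed point in $\Sigma$ is $\hat\xi(z)=(I-A)^{-1}(Bz+\xi^0)$. Let $\M$ be the linear part of the affine map $z\mapsto\ell(\hat\xi(z),z)$.

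\begin{lemma}\label{lem:slow}
For each $\theta\in[0,1]$ and all small $\sigma>0$, there is a positive diagonal matrix $D$ such that every eigenvalue of $D\M$ has negative real part.
\end{lemma}

Fix such $\sigma$ and $D$. Since $\M$ is invertible, there is a unique $z^*$ with $\ell(\hat\xi(z^*),z^*)=2\tau m$. In particular, all three kicks are positive there.

\paragraph{Step 3: The return map}
Let $\mathcal B\subset\Sigma\times\R^3$ be a compact convex neighbourhood of $(\hat\xi(z^*),z^*)$ on which all kicks are positive. For a function on $\mathcal B$, let $\|\cdot\|$ be its supremum norm plus its Lipschitz constant.

\begin{lemma}\label{lem:return}
Let $(\xi,z)\in\mathcal B$, and start \eqref{eq:normal} at time $t_0$ from $(y^0(t_0)+\kappa\xi,z)$. For small $\kappa$, the solution crosses $\{y_2=m_2\}$ transversally at a time $t_0+\tau+O(\kappa)$, at a point $(y^0(t_0)+\kappa\xi^+,z^+)$ with
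\[
\xi^+=A\xi+Bz+\xi^0+o(1),\qquad z^+=z+\tfrac12\varepsilon^2D\big(\ell(\xi,z)-2\tau m+o(1)\big).
\]
The error terms tend to zero in $\|\cdot\|$ as $\kappa\to0$.
\end{lemma}

\paragraph{Proof of Theorem \ref{thm:ode}}
\begin{proof}
Put $\tilde\xi=\xi-\hat\xi(z)$ and $\tilde z=z-z^*$. The return map of Lemma \ref{lem:return} becomes
\[
\tilde\xi^+=A\tilde\xi+o(1),\qquad\tilde z^+=\tilde z+\tfrac12\varepsilon^2D\big(\M\tilde z+L\tilde\xi+o(1)\big).
\]
By Lemma \ref{lem:slow} and Lyapunov's theorem, there are a norm on $\R^3$ and $c>0$ such that
\[
|(I+\tfrac12\varepsilon^2D\M)\tilde z|\le(1-3c\varepsilon^2)|\tilde z|
\]
for small $\varepsilon$. By Lemma \ref{lem:fast}, there is a norm on $\Sigma$ with $|A\tilde\xi|\le\frac12|\tilde\xi|$. Multiply it by a constant so that also $|\frac12DL\tilde\xi|\le c|\tilde\xi|$.

Take for $\mathcal B$ a small closed ball in the norm $\max(|\tilde\xi|,|\tilde z|)$. For small $\kappa$, the return map sends $\mathcal B$ into its interior and has Lipschitz constant at most $1-c\varepsilon^2$. Its fixed point gives a periodic orbit $\Orb$, on which $y=y^0+O(\kappa)$ and $z$ is bounded uniformly in $\kappa$.

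Consequently $x_{s1}$ and $x_{s2}$ are positive on $\Orb$, which gives (iii) and shows that $f$ is Lipschitz near $\Orb$. A solution starting at a small distance $h$ from $\Orb$ therefore crosses the section within bounded time, at distance $O(h)$ from the fixed point. The contraction, together with Lipschitz dependence between returns, gives (i).

Finally, $G(y^0(t))-m=-\re((1+i\sigma\Omega)\phi e^{i\Omega t})$ has a non-constant third coordinate. So (ii) follows from \eqref{eq:values} and $v^*(s)\ge2/\delta$.
\end{proof}

\begin{remark}(\textbf{Three actions are needed})
With only actions $0$ and $1$, we have $g^\pi(s,1)=\pi(s,0)(g^\pi(s,1)-g^\pi(s,0))$. Hence $H\ge0$ in \eqref{eq:improve} for every $\alpha$, and the value cannot oscillate.
\end{remark}

\section{Extension to other projections}\label{sec:ext}
\paragraph{Projection onto the probability simplex}
Suppose that all actions are updated and the result is projected, in the Euclidean norm, onto $\{\pi\ge0,\ \sum_a\pi_a=1\}$. For $\alpha=1$ the ODE is unchanged. For $\alpha=0$ the method is projected Q-ascent, which converges \cite{Xiao,Liu}. All other exponents still fail.

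\begin{theorem}\label{thm:simplex}
Let $\alpha>0$, $\alpha\ne1$, and let $U$ be a neighbourhood of $\Orb$. Replace action $0$ at each node by $k$ identical copies. For large $k$ there is a nonempty open set of initial policies with the following property. Along every solution of the ODE projected onto the probability simplex that starts in this set, $x=(\pi(s,1),\pi(s,2))_s$ remains in $U$ forever and does not converge.
\end{theorem}

\paragraph{Renormalization}
Suppose instead that all actions are updated, negative entries are set to zero, and the result is divided by its sum. With mixing at rate $\eta(t)$, the ODE in each state is
\begin{equation}\label{eq:renorm}
\dot\pi_a=\pi_a^\alpha g_a-\pi_a\sum_{a'}\pi_{a'}^\alpha g_{a'}+\eta(t)\Big(\frac1{|\A(s)|}-\pi_a\Big),
\end{equation}
where $\pi_a=\pi(s,a)$ and $g_a=g^\pi(s,a)$. The correction is now parallel to $\pi$, so it drops out of \eqref{eq:improve} and the usual improvement argument applies.

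\begin{proposition}\label{prop:renorm}
Let $0<\alpha\le1$, and let $\eta(\cdot)$ be positive, continuous, bounded and integrable. On every MDP, every solution of \eqref{eq:renorm} satisfies $v^{\pi(t)}\to v^*$.
\end{proposition}

\section{Conclusions}
Among the projected dynamics \eqref{eq:ode}, only $\alpha=1$ finds the optimal value of every MDP from every fully supported initial policy. Every other exponent has a stable limit cycle on four states, far from optimal. Our examples use a discount factor close to one and unreliable links, and their cycles are small in policy space. We have not shown that these cycles attract the uniform initial policy. It remains open how small the discount factor can be, and whether the softmax variant in \cite{PPBC} can cycle with tabular features.

\section*{Appendix}
\appendix
\section{Proofs for the kicked linear system}
\paragraph{Proof of Lemma \ref{lem:fast}}
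\begin{proof}
By continuity it suffices to take $\sigma=0$. For later use, we solve \eqref{eq:kick} with $F$ replaced by $KY(t)$, where $K$ is any real matrix and
\[
Y(t)=y^0(t)-m=(\sin t-\cos t,\ -\cos t,\ -2\sin t).
\]
Let $\lambda'$ and $\phi'$ be the derivatives at $h=0$ of the eigenvalue of $J+hK$ near $i$ and of its eigenvector, normalized by $\phi_2=1$. Put $\mu=\re\lambda'$ and $\chi_s=\re(\phi_s'/\phi_s)$, so that $\chi_2=0$.

The function $-\re((\phi'+\lambda't\phi)e^{it})$ is a particular solution, and $\psi=(1,-1,1)$ is an eigenvector of $J$ for $-2$. Thus every solution has the form
\[
\bar\xi=-\re(\phi'e^{it})+\mathsf a\,Y+\mathsf p\,\dot Y+\mathsf f\,\psi,\qquad\text{with }\dot{\mathsf a}=\mu,\ \dot{\mathsf f}=-2\mathsf f\text{ between kicks}.
\]
At time $t_s$ this gives $\bar\xi_s=-m_s(\chi_s+\mathsf a)+\psi_s\mathsf f$. The phase $\mathsf p$ affects neither the kicks nor the final projection. The unit vectors decompose as
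\begin{gather*}
e_1=-\tfrac{0.6}{\sqrt2}Y(t_1)-\tfrac{0.2}{\sqrt2}\dot Y(t_1)+0.4\psi,\qquad e_2=-0.6Y(t_2)-0.2\dot Y(t_2)-0.4\psi,\\
e_3=-0.4Y(t_3)+0.2\dot Y(t_3)+0.2\psi.
\end{gather*}
So kick $s$ lowers $\mathsf a$ by $n_s\ell_s/m_s$, where $(n_1,n_2,n_3)=(0.6,0.6,0.8)$.

Let $\omega_s$ be the value of $\chi_s+\mathsf a$ just after kick $s$. At that moment $\mathsf f=\psi_sm_s\omega_s$. Read indices cyclically, so that the times since the previous kick are $(\Delta_1,\Delta_2,\Delta_3)=(5\tau/8,\tau/8,\tau/4)$, with $\tau=6.283185\ldots$\,. Define
\[
\mathsf r_s=\mu\Delta_s+\chi_s-\chi_{s-1},\qquad k_s=e^{-2\Delta_s}\psi_s\psi_{s-1}\frac{m_{s-1}}{m_s},\qquad q_s=1-n_s+n_sk_s.
\]
Just before kick $s$ we have $\chi_s+\mathsf a=\omega_{s-1}+\mathsf r_s$ and $\psi_s\mathsf f=m_sk_s\omega_{s-1}$. Therefore
\begin{equation}\label{eq:rec}
\ell_s/m_s=\mathsf r_s+(1-k_s)\,\omega_{s-1},\qquad\omega_s=q_s\omega_{s-1}+(1-n_s)\,\mathsf r_s.
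\end{equation}
To five decimals, $k=(0.00055,-0.29399,-0.02161)$ and $q=(0.40033,0.22361,0.18271)$.

Take $K=0$. After the first kick, $(\mathsf a,\mathsf f)$ is determined by the single number $\omega_1$, which is multiplied by $q_1q_2q_3$ in each period. The eigenvalues of $A$ are thus $0$ and $q_1q_2q_3\in(0,0.02)$.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:slow}}
\begin{proof}
For small $\sigma\ge0$, let $\Lambda(K)$ be the vector of kicks at the fixed point of the system forced by $K(y^0-m)$. It is linear in $K$ and continuous in $\sigma$. Since $u=\sigma\rho$, we have
\[
\M=\theta\M^\rho+\sigma\M^u,\qquad\M^\rho e_j=\Lambda\Big(\rho_j\frac{\partial J}{\partial\rho_j}\Big),\qquad\M^ue_j=\Lambda\Big(\rho_j\frac{\partial J}{\partial u_j}\Big).
\]
Moreover $\M^\rho\one=\Lambda(J)=0$ for every $\sigma$, because $(t-t_0)\dot y^0(t)$ solves that system with no kicks.

We compute both matrices at $\sigma=0$. At the fixed point, \eqref{eq:rec} is a cyclic linear system for $\omega$. For $(\mu,\chi_1,\chi_3)=e_1,e_2,e_3$ its solutions are, to four decimals,
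\[
(1.7481,\,0.7051,\,0.4430),\quad(0.3769,\,-0.3157,\,-0.0577),\quad(-0.3253,\,-0.0727,\,0.1867).
\]
Hence $\Lambda(K)=\diag(m)\,W\,(\mu,\chi_1,\chi_3)^{\mathsf T}$, where, with entries correct to $10^{-3}$,
\[
W=\begin{pmatrix}4.370&0.942&-0.813\\3.047&-0.512&-0.421\\2.291&-0.323&0.926\end{pmatrix},\qquad\det W<-6.
\]

Next we find $\mu$ and $\chi$. Put $\sigma_s=u_s/\rho_s$. The equation $J(\rho,u)\phi=\lambda\phi$ is equivalent to $\lambda\phi=-\diag(\rho)T\hat\phi$, with $\hat\phi_s=(1+\sigma_s\lambda)\phi_s$. With $\phi_2=1$ and $\Xi_s=\rho_s(\lambda^{-1}+\sigma_s)$, it becomes
\[
\phi_1=\frac{1+\sigma_2\lambda+\lambda/\rho_2}{1+\sigma_1\lambda},\qquad\phi_3=\frac{\rho_3(1+\sigma_2\lambda)}{\lambda},\qquad(1+\Xi_1^{-1})(1+\Xi_2^{-1})+\Xi_3=0.
\]
Differentiate at $\rho=(1,1,2)$, $u=0$, $\lambda=i$. Writing $\zeta_s=\rho_s'/\rho_s+i\sigma_s'$ and $\Theta=\lambda'/i$, we get
\begin{gather*}
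\Theta=(0.3+0.1i)(\zeta_1+\zeta_2)+(0.4-0.2i)\zeta_3,\qquad\mu=-\im\Theta,\\
\chi_1=\tfrac12\big(\sigma_2'-\rho_2'/\rho_2+\re\Theta-\im\Theta\big),\qquad\chi_3=\rho_3'/\rho_3-\re\Theta.
\end{gather*}
Thus $\M^\rho=\diag(m)WN^\rho$ and $\M^u=\diag(m)WN^u$ at $\sigma=0$, where, with rows $\mu,\chi_1,\chi_3$,
\begin{equation}\label{eq:N}
N^\rho=\frac1{10}\begin{pmatrix}-1&-1&2\\1&-4&3\\-3&-3&6\end{pmatrix},\qquad N^u=\frac1{10}\begin{pmatrix}-3&-3&-4\\-2&3&-1\\1&1&-2\end{pmatrix}.
\end{equation}
The submatrices of $WN^\rho$ and $WN^u$ on the indices $\{1,3\}$ are, to within $2\cdot10^{-3}$,
\[
\begin{pmatrix}-0.099&0.669\\-0.539&0.917\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}-1.581&-1.679\\-0.530&-1.069\end{pmatrix}.
\]
Each has a negative first entry and determinant greater than $1/4$.

We claim that, for small $\sigma>0$,
\begin{equation}\label{eq:minors}
\M_{11}<0,\qquad\M_{11}\M_{33}-\M_{13}\M_{31}>0,\qquad\det\M<0.
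\end{equation}
If $\theta=0$, then $\M=\sigma\M^u$, and the claim follows from the second submatrix and $\det N^u=1/20$. If $\theta>0$, the first two inequalities follow from the first submatrix. For the third, replace the middle column of $\M$ by $\M\one=\sigma\M^u\one$. Since $N^u\one=-e_1$ and $\det[N^\rho e_1,-e_1,N^\rho e_3]=3/20$, we obtain
\[
\det\M=\sigma\big(\tfrac3{20}\,\theta^2m_1m_2m_3\det W+o(1)\big)<0.
\]

We finish by diagonal stabilization in the manner of Fisher and Fuller \cite{FF}. Take $D=\diag(1,h^2,h)$, and let $\lambda^3+c_1\lambda^2+c_2\lambda+c_3$ be the characteristic polynomial of $D\M$. By \eqref{eq:minors}, the quantities $c_1$, $c_2/h$ and $c_3/h^3$ have positive limits as $h\downarrow0$. The Routh--Hurwitz conditions $c_1>0$ and $c_1c_2>c_3>0$ therefore hold for small $h$.
\end{proof}

\section{Proof for the return map}
\paragraph{Proof of Lemma \ref{lem:return}}
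Replacing a short slide along a boundary by a kick is the usual device in the study of grazing-sliding orbits \cite{BBCK}. We derive the estimates we need directly.
\begin{proof}
Constants $C$ do not depend on $\kappa$. On $[t_0,t_0+\tau]$ write $y(t)=y^0(t)+\kappa\xi(t)$, and take $l(t_0)=0$. Then $\xi(t)=Z(t)+l(t)$, where
\[
Z(t)=\xi+\int_{t_0}^t\big(J\xi(t')+F_\kappa(y(t'),z(t'))\big)\,dt',\qquad z(t)=z+\varepsilon^2D\Big(\tfrac12l(t)-\int_{t_0}^tG_\kappa\,dt'\Big).
\]
Skorokhod's formula for reflection on a half-line gives
\begin{equation}\label{eq:sk}
l_s(t)=\max_{t_0\le t'\le t}\big(-Z_s(t')-y^0_s(t')/\kappa\big)^+.
\end{equation}
Since $y^0\ge0$, we have $l_s\le\sup|Z_s|$. Also, $l_s$ is a $1$-Lipschitz function of the path $Z_s$ in the supremum norm. Apply Gronwall's inequality to one solution and to the difference of two, up to the exit time from a fixed large box in $(y,z)$. It shows that no exit occurs for small $\kappa$, and that, as functions of the initial data,
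\[
\|Z(t)\|+\|l(t)\|\le C,\qquad\|Z(t)-Z(t')\|\le C|t-t'|,\qquad\|z(t)-z\|\le C\varepsilon^2.
\]
The limits $F$ and $G$ are polynomials and the convergence to them is in $C^1$. So along the solution, uniformly in $t$,
\begin{equation}\label{eq:FG}
\|F_\kappa-F(y^0(t),z)\|+\|G_\kappa-G(y^0(t))\|=o(1).
\end{equation}

By \eqref{eq:y0}, the bracket in \eqref{eq:sk} is negative outside $I_s=[t_s-C\sqrt\kappa,\,t_s+C\sqrt\kappa]$. Hence $l_s$ vanishes before $I_s$, and after $I_s$ it equals
\[
\ell^\kappa_s=(-Z_s(t_s)+\varrho_s)^+,\qquad\varrho_s=\max_{t\in I_s}\big(Z_s(t_s)-Z_s(t)-y^0_s(t)/\kappa\big).
\]
We have $0\le\varrho_s\le C\sqrt\kappa$. The term $y^0_s/\kappa$ does not depend on the initial data, so $\varrho_s$ is a maximum of $C\sqrt\kappa$-Lipschitz functions of them. Thus $\|\varrho_s\|\le C\sqrt\kappa$.

Write the solution of \eqref{eq:kick} in the same way as $\bar Z+\bar l$, where $\bar l_s(t)=\ell_s\one\{t\ge t_s\}$ and $\ell_s=-\bar Z_s(t_s)$. By \eqref{eq:FG} and Gronwall's inequality,
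\begin{equation}\label{eq:ZZ}
\|Z(t)-\bar Z(t)\|\le C\int_{t_0}^t\|l(t')-\bar l(t')\|\,dt'+o(1).
\end{equation}
Suppose that $\|\ell^\kappa_j-\ell_j\|=o(1)$ for all $j<s$. The windows have length $O(\sqrt\kappa)$, so \eqref{eq:ZZ} gives $\|Z_s(t_s)+\ell_s\|=o(1)$. Since $\ell_s$ has a positive minimum on $\mathcal B$, the positive part in $\ell^\kappa_s$ can be dropped, and $\|\ell_s^\kappa-\ell_s\|=o(1)$. By induction this holds for $s=1,2,3$. Using \eqref{eq:ZZ} once more, and $\int_{t_0}^{t_0+\tau}G(y^0)\,dt=\tau m$, we get
\[
\xi(t_0+\tau)=\bar\xi(t_0+\tau)+o(1),\qquad z(t_0+\tau)=z+\tfrac12\varepsilon^2D(\ell-2\tau m+o(1)).
\]

It remains to flow, forwards or backwards, to the section. There is no reflection near $y^0(t_0)$. In the variables $\xi'=(y-y^0(t_0))/\kappa$ and $t'=(t-t_0-\tau)/\kappa$, the system is
\[
d\xi'/dt'=\dot y^0(t_0)+\kappa(J\xi'+F_\kappa),\qquad dz/dt'=-\kappa\varepsilon^2DG_\kappa .
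\]
Since $\dot y^0_2(t_0)\ne0$, the implicit function theorem applies. The hitting map of $\Sigma$ is the projection along $\dot y^0(t_0)$ up to $O(\kappa)$, and it changes $z$ by $O(\kappa\varepsilon^2)$, both in $C^1$. Composing the two maps proves the lemma.
\end{proof}

\section{Proof for the sampled algorithm}
\paragraph{Proof of Theorem \ref{thm:sa}}
This is the standard argument for convergence to an attractor (cf.\ \cite{Benaim,Borkar}), written out to include the projection and the critic.
\begin{proof}
The iterates satisfy $0\le v_n\le1/(1-\beta)$, so all TD errors are bounded.

\emph{Critic.} Let $E_n=v_n-v^{\pi_n}$. For bounded martingale differences $M_n$,
\[
E_{n+1}=\big(I-c(n)(I-\beta P_{\pi_n})\big)E_n+c(n)M_n+O\big(b(n)+c(n)\eta_n\big).
\]
Put $S_n=\sum_{k\ge n}c(k)M_k$ and $\Upsilon_n=\sup_{k\ge n}(|S_k|+b(k)/c(k)+\eta_k)$. In the maximum norm,
\[
|E_{n+1}+S_{n+1}|\le\big(1-(1-\beta)c(n)\big)|E_n+S_n|+Cc(n)\Upsilon_n.
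\]
It follows that
\begin{equation}\label{eq:critic}
|E_n|\le C\prod_{n_0\le k<n}\big(1-(1-\beta)c(k)\big)+C\Upsilon_{n_0}.
\end{equation}
By Doob's inequality, $\Upsilon_{n_0}\le2\eta$ with probability tending to one. If $\eta_n\to0$, then $\Upsilon_n\to0$, and hence $E_n\to0$, almost surely.

\emph{Actor.} Choose $t^*$ larger than the period of $\Orb$, with $C_0e^{-c_0t^*}\le1/2$. Let $U_0$ be the closed $h$-neighbourhood of $\Orb$. Take $h$ so small that Theorem \ref{thm:ode}(i) applies on $U_0$, and that the closed $(C_0+1)h$-neighbourhood lies in $U$ and has all $x_{s1},x_{s2}$ positive. Split the indices into consecutive blocks, on each of which $\sum b(n)\in[t^*,t^*+1]$.

On a block that starts in $U_0$, let $\tilde x$ solve \eqref{eq:ode} from the same point. Let $\mathsf d_n$ be $x_n$ minus $\tilde x$ at the corresponding time. Then
\[
x_{n+1}-x_n=b(n)\big(f(x_n)+M_n'-\nu_n+O(|E_n|+\eta_n)\big).
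\]
Here $M'_n$ is a bounded martingale difference, and $\nu_n$ is a bounded outward normal at a point within $O(b(n))$ of $x_n$. By convexity, the normal terms of the recursion and of the ODE contribute at most $Cb(n)^2$ to $|\mathsf d_{n+1}|^2-|\mathsf d_n|^2$. Also $|f(x)-f(\tilde x)|\le C|x-\tilde x|$ for all $x$, because the coordinates of $\tilde x$ are bounded below. Hence, in the Euclidean norm,
\[
|\mathsf d_{n+1}|^2\le(1+Cb(n))|\mathsf d_n|^2+2b(n)\langle\mathsf d_n,M_n'\rangle+Cb(n)\big(|E_n|+\eta_n+b(n)\big).
\]

Let $M^*_j$ be the largest absolute partial sum of $b(n)\langle\mathsf d_n,M_n'\rangle$ over block $j$, and set it to zero if the block starts outside $U_0$. Doob's inequality gives $\sum_j\mathbb E(M_j^*)^2\le C\sum_{n\ge n_0}b(n)^2$. By the discrete Gronwall inequality and \eqref{eq:critic},
\[
\max_{\text{block }j}|\mathsf d_n|^2\le CM_j^*+C\sum_{\text{block }j}b(n)\big(|E_n|+\eta_n+b(n)\big)\le C(M^*_j+\Upsilon_{n_0}).
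\]
In the last step, the product in \eqref{eq:critic} is summed using $b(n)\le\Upsilon_{n_0}c(n)$.

For small $\eta$, with probability tending to one, this bound is at most $h^2/4$ for every $j$. The ODE halves the distance to $\Orb$ over a block. By induction, every block starts in $U_0$ and all iterates lie in $U$. Within each block the iterates pass within $O(h)$ of every point of $\Orb$, so for small $h$ they do not converge. This proves (i).

If $\eta_n\to0$, the block errors tend to zero almost surely. On the event above, the distance to $\Orb$ then tends to zero while each block still contains a full turn. Together with $E_n\to0$, this proves (ii).
\end{proof}

\section{Proofs for the other projections}
\paragraph{Proof of Theorem \ref{thm:simplex}}
\begin{proof}
At a node, the ODE is $\dot\pi_a=f_a-\nu+\nu_a$, where $f_a=\pi_a^\alpha g_a$, $\nu_a=(\nu-f_a)^+\one\{\pi_a=0\}$, and $\nu$ is fixed by $\sum_a\dot\pi_a=0$. Thus $\nu$ lies between the mean and the maximum of the $f_a$. It equals the mean when all $\pi_a$ are positive.

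Start with $x$ near $\Orb$, and with the probabilities of the copies at each node differing by less than $k^{-2}$. While $x$ is near $\Orb$, the copies share a negative advantage by \eqref{eq:values}, so these differences cannot grow. Each copy then has probability at most $2/k$. Since $\alpha>0$, the mean of the $f_a$ is $o(1)$ as $k\to\infty$, uniformly in time.

Let $x_{s0}$ be the total probability of the copies at node $s$, and $\nu(s)$ the value of $\nu$ there. If $x_{s0}>1/k$, all copies are positive and $\nu(s)=o(1)$. Otherwise $-o(1)\le\nu(s)\le C$. In both cases $\nu(s)(x_{s0}-\tilde x_{s0})\le o(1)$ for every $\tilde x_{s0}\in[0,1]$. For a solution $\tilde x$ of \eqref{eq:ode} near $\Orb$, it follows that
\[
\tfrac12\tfrac d{dt}|x-\tilde x|^2\le C|x-\tilde x|^2+\sum_s\nu(s)(x_{s0}-\tilde x_{s0})\le C|x-\tilde x|^2+o(1).
\]
For large $k$, the error over any block of length $t^*$ that starts in $U_0$ is therefore at most $h/2$. The induction in the proof of Theorem \ref{thm:sa} completes the argument.
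\end{proof}

\paragraph{Proof of Proposition \ref{prop:renorm}}
\begin{proof}
Let $\Phi_s=\sum_a\pi_a^\alpha g_a^2$. Since $\sum_a\pi_ag_a=0$, identity \eqref{eq:improve} gives $\frac d{dt}v^\pi(s)\ge\Phi_s-C\eta(t)$. Hence $v^\pi$ and $g^\pi$ converge, and $\Phi_s$ is integrable. It is also uniformly continuous, so $\Phi_s\to0$. By the Cauchy--Schwarz inequality, $\sum_a\pi_a^\alpha g_a\to0$.

Suppose that some $g_a$ has a positive limit. Then $\pi_a\to0$. But $\pi_a^\alpha\ge\pi_a$, so for all large $t$,
\[
\dot\pi_a\ge\pi_a(g_a-o(1))+\eta(t)\big(1/|\A(s)|-\pi_a\big)>0.
\]
A nonnegative, strictly increasing function cannot tend to zero. All limiting advantages are therefore nonpositive, and the limiting value is $v^*$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AKLM} A.~Agarwal, S.~M. Kakade, J.~D. Lee and G.~Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. \emph{J. Mach. Learn. Res.}, 22, 2021.
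\bibitem{Asad} R.~Asad, R.~Babanezhad, I.~Laradji, N.~Le Roux and S.~Vaswani. Fast convergence of softmax policy mirror ascent. arXiv:2411.12042, 2024.
\bibitem{Benaim} M.~Bena\"{\i}m. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}. Springer, 1999.
\bibitem{BBCK} M.~di Bernardo, C.~J. Budd, A.~R. Champneys and P.~Kowalczyk. \emph{Piecewise-smooth Dynamical Systems}. Springer, 2008.
\bibitem{Borkar} V.~S. Borkar. \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge University Press, 2008.
\bibitem{Chen} Y.~Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration: a certified counterexample. arXiv:2606.15978, 2026.
\bibitem{DN} P.~Dupuis and A.~Nagurney. Dynamical systems and variational inequalities. \emph{Ann. Oper. Res.}, 44, 1993.
\bibitem{FF} M.~E. Fisher and A.~T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. \emph{Proc. Cambridge Philos. Soc.}, 54, 1958.
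\bibitem{KB} V.~R. Konda and V.~S. Borkar. Actor-critic-type learning algorithms for Markov decision processes. \emph{SIAM J. Control Optim.}, 38(1):94--123, 1999.
\bibitem{LT} R.~Laroche and R.~Tachet des Combes. Beyond the policy gradient theorem for efficient policy updates in actor-critic algorithms. \emph{AISTATS}, 2022. arXiv:2202.07496.
\bibitem{LW} W.~Li and K.~Wei. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853, 2026.
\bibitem{Liu} J.~Liu, W.~Li, D.~Lin, K.~Wei and Z.~Zhang. On the convergence of projected policy gradient for any constant step sizes. arXiv:2311.01104, 2023.
\bibitem{OV} O.~Oliviers and G.~Vinnicombe. Exploring starts are not enough: counterexamples and a fix for Monte Carlo exploring starts. arXiv:2606.15247, 2026.
\bibitem{PPBC} Prashanth L.A., H.~L. Prasad, S.~Bhatnagar and P.~Chandra. A constrained optimization perspective on actor critic algorithms and application to network routing. arXiv:1507.07984, 2015.
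\bibitem{Xiao} L.~Xiao. On the convergence rates of policy gradient methods. \emph{J. Mach. Learn. Res.}, 23, 2022.
\end{thebibliography}
\end{document}
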